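\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\E}{E}
\newcommand{\hl}{{\hat\lambda}}

\title{A Short Proof of Efficiency for Regularization Parameter Selection in Misspecified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flynn, Hurvich and Simonoff proved that $AIC$, $AIC_c$, $C_p$ and $GCV$ select the tuning parameter of a penalized regression efficiently, even when the error variance cannot be estimated consistently. We give a short, self-contained proof that treats these criteria together. A counting argument shows that, under the hypotheses of the theorem, the number of predictors omitted by any candidate model is negligible relative to $n$ times its risk. The loss is then, to first order, the residual sum of squares plus a term free of the tuning parameter, and a crude bound on the complexity penalty finishes the proof. The argument needs only four moments and the weaker of the two summability conditions in the original paper, where that condition was reserved for normal errors. We also derive the extension to generalized linear models from a single convexity bound.
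\end{abstract}

\section{Introduction}

A penalized likelihood estimator, such as the Lasso \citep{tibshirani96} or SCAD \citep{fan01}, is a maximizer $\hat\beta_\lambda$ of
\begin{equation}\label{penLik}
\frac1n l(\beta)-\sum_{j=1}^{d_n}p_\lambda(|\beta_j|),
\end{equation}
where $l$ is a working log-likelihood with $d_n$ predictors and $p_\lambda$ is a penalty. The regularization parameter $\lambda$ is often chosen by an information criterion. If none of the candidate models is correct, one asks that this choice be \textit{efficient}: its loss should be asymptotically equivalent to the smallest loss on the regularization path.

For selection among least squares fits, efficiency was established by \citet{shibata81} for normal errors and by \citet{li87} under moment conditions. \citet{zhang10} (hereafter ZLT) treated penalized estimators when the error variance is known or consistently estimated. \citet{flynn13} (hereafter FHS) removed that requirement. Their main result, Theorems 2.1--2.3 in the arXiv version, gives the efficiency of $C_p$ and of a class of criteria containing $AIC$, $AIC_c$ and $GCV$. Their Theorem 3.1 extends the result for $AIC$ to generalized linear models (GLMs).

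The proof in FHS follows the principle of unbiased risk estimation, by which the complexity penalty cancels the optimism of the residual sum of squares. It uses Li's uniform comparison of loss and risk, which rests on the moment inequalities of \citet{whittle60}, and four uniform estimates from ZLT. To these it adds two lemmas on variance estimators, a perturbation argument modeled on \citet{shibata80}, and a series expansion for each of $AIC$, $AIC_c$ and $GCV$. The normal case calls on parallel results of \citet{shibata81}. Risk estimation remains the usual route to theorems of this kind (see, e.g., \citealp{chetverikov24}), and we know of no other proof of the FHS theorem.

We show that the cancellation is not needed. Since a penalized estimator can select any subset of the predictors, FHS impose their summability condition on all subsets. Restricting the sum to the supersets of one model shows that this model omits few predictors, relative to $n$ times its risk. We can therefore compare every fit with the least squares fit on the full model. One union bound controls the noise in the omitted directions, and differences between complexity penalties turn out to be negligible. The variance estimators never have to be compared with the true variance. Apart from the inequalities of Markov and Chebyshev, the only probability bound we quote is Hoeffding's lemma.

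To our knowledge the counting argument and this use of it are new. The remaining tools are not. The union bound over models goes back to Shibata and Li, the use of the stationarity equations to bound the shrinkage is from ZLT, and the auxiliary Gaussian vector in Lemma \ref{noise} is a standard device, used for example by \citet{hsu12}. For GLMs we combine the basic inequality for penalized estimators (e.g., \citealp{vandegeer08}) with localization by convexity \citep{hjort93}. This gives a $\sqrt{d_n/n}$ rate like that of \citet{fan04}, uniformly in $\lambda$.

Section 2 states the main theorem and explains the proof. Section 3 deals with GLMs, and Section 4 comments on the scope of the results. Complete proofs are in the two appendices.

\section{Gaussian Model}

We keep the setting of FHS and write $d=d_n$. Let
\[
y=\mu+\varepsilon,
\]
where $\mu\in\mathbb R^n$ is arbitrary and the entries of $\varepsilon$ are iid from a fixed distribution with mean $0$ and variance $\sigma^2>0$. Only the working likelihood is Gaussian. Given a deterministic $n\times d$ matrix $X$ and $\lambda\in[0,\lambda_{\max}]$, the estimator $\hat\beta_\lambda$ minimizes
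\begin{equation}\label{pls}
\frac1n\|y-X\beta\|^2+\sum_{j=1}^d p_\lambda(|\beta_j|),
\end{equation}
with $p_\lambda$ differentiable on $(0,\infty)$. Its fitted vector is $\hat\mu_\lambda=X\hat\beta_\lambda$, its support is $\alpha_\lambda$, and its loss is $L(\hat\beta_\lambda)=\|\mu-\hat\mu_\lambda\|^2/n$. A selector $\hl$ is \textit{asymptotically loss efficient} if
\[
\frac{L(\hat\beta_\hl)}{\inf_{\lambda\in[0,\lambda_{\max}]}L(\hat\beta_\lambda)}\to_p1 .
\]

As required in Section 2.2 of FHS, the class $\mathcal A_n$ of candidate models consists of all $2^d$ subsets of $\bar\alpha=\{1,\dots,d\}$. For $\alpha\in\mathcal A_n$, let $d_\alpha$ be its size, $X_\alpha$ the corresponding columns of $X$, and $H_\alpha$ the orthogonal projection onto their span. Put $H=H_{\bar\alpha}$. The least squares fit $H_\alpha y$ has risk $r_\alpha/n$, where
\[
r_\alpha=\|\mu-H_\alpha\mu\|^2+\sigma^2d_\alpha .
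\]

\subsection{Model Selection Procedures}

Let $\hat\sigma^2_\lambda=\|y-\hat\mu_\lambda\|^2/n$ and $\tilde\sigma^2=\|y-Hy\|^2/(n-d-1)$. The criteria are
\begin{align*}
AIC_\lambda&=\log\hat\sigma^2_\lambda+\frac{2d_{\alpha_\lambda}}n, &
AIC_{c_\lambda}&=\log\hat\sigma^2_\lambda+\frac{2(d_{\alpha_\lambda}+1)}{n-d_{\alpha_\lambda}-2},\\
GCV_\lambda&=\frac{\hat\sigma^2_\lambda}{(1-d_{\alpha_\lambda}/n)^2}, &
C_{p_\lambda}&=\hat\sigma^2_\lambda+\frac{2d_{\alpha_\lambda}\tilde\sigma^2}n,
\end{align*}
together with every criterion
\[
\tilde\Gamma_\lambda=\hat\sigma^2_\lambda\Big(1+\frac{2d_{\alpha_\lambda}}n+\delta_\lambda\Big)
\]
whose possibly random perturbation $\delta_\lambda$ satisfies
\begin{equation}\label{C}
\sup_\lambda|\delta_\lambda|\to_p0
\qquad\text{and}\qquad
\sup_\lambda\frac{|\delta_\lambda|}{L(\hat\beta_\lambda)}\to_p0 .
\end{equation}
These are conditions (C1) and (C2) of FHS. As in that paper, the estimators and the minimizers of the criteria are assumed to exist.

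\subsection{Efficiency Results}

FHS work under the following assumptions.
\begin{itemize}
\item[(A1)] The matrix $X^TX/n$ is invertible, and the eigenvalues of its inverse are at most a constant $C$.
\item[(A2)] $\E\varepsilon_1^{4q}<\infty$ for a positive integer $q$.
\item[(A3)] $\sum_{\alpha\in\mathcal A_n}r_\alpha^{-q}\to0$.
\item[(A4)] $\sup_\lambda n\|\mathbf b_\lambda\|^2/r_{\alpha_\lambda}\to_p0$, where $\mathbf b_\lambda$ is the vector with entries $p'_\lambda(|\hat\beta_{\lambda j}|)\operatorname{sgn}(\hat\beta_{\lambda j})$, $j\in\alpha_\lambda$.
\end{itemize}
For normal errors they allow (A3) to be replaced by
\begin{itemize}
\item[(A3$^*$)] $\sum_{\alpha\in\mathcal A_n}\gamma^{r_\alpha}\to0$ for every $0<\gamma<1$.
\end{itemize}

\begin{thm}\label{main}
Suppose that $d/n\to0$, that $\E\varepsilon_1^4<\infty$, and that (A1), (A3$^*$) and (A4) hold. If $\hl$ minimizes $AIC_\lambda$, $AIC_{c_\lambda}$, $GCV_\lambda$, $C_{p_\lambda}$, or a criterion $\tilde\Gamma_\lambda$ satisfying \eqref{C}, then $\hl$ is asymptotically loss efficient.
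\end{thm}

Assumption (A3) implies (A3$^*$), because $x^q\gamma^x$ is bounded on $x>0$. Both (A2) and normality imply a finite fourth moment. Theorem \ref{main} therefore contains Theorems 2.1--2.3 of FHS, including their versions for normal errors. Their Theorem 2.2 is the case $\delta_\lambda=0$.

The proof, given in Appendix A, is built on the quantities
\begin{equation}\label{Sdef}
u_\lambda=Hy-\hat\mu_\lambda,\qquad S_\lambda=\|\mu-Hy\|^2+\|u_\lambda\|^2 .
\end{equation}
Since $Hu_\lambda=u_\lambda$, we have $(y-Hy)^Tu_\lambda=0$ and $(\mu-Hy)^Tu_\lambda=-\varepsilon^Tu_\lambda$. Hence
\begin{equation}\label{ident}
n\hat\sigma_\lambda^2=\|y-Hy\|^2+\|u_\lambda\|^2,
\qquad
nL(\hat\beta_\lambda)=S_\lambda-2\varepsilon^Tu_\lambda .
\end{equation}
By the first identity, $S_\lambda$ differs from the residual sum of squares by a term free of $\lambda$. We show that the cross term in the second identity is negligible relative to $S_\lambda$, and that each criterion nearly minimizes $S_\lambda$.

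\section{GLMs with No Dispersion Parameter}

Now let $y_1,\dots,y_n$ be independent with means $\mu_i$, and let $l=\sum_il_i$ in \eqref{penLik}, where
\[
l_i(\beta)=y_ix_i^T\beta-b(x_i^T\beta)+c(y_i).
\]
Here $x_i^T$ is the $i$th row of $X$, and $b$ is three times differentiable with $b''>0$. The loss is twice the average Kullback--Leibler divergence, which has the form
\[
L_{KL}(\beta)=\frac2n\sum_{i=1}^n\{b(x_i^T\beta)-\mu_ix_i^T\beta\}+\text{a term free of }\beta .
\]
Let $\beta^*$ be its minimizer, the pseudo-true parameter of the full model. Let $R_{KL}(\hat\beta_\alpha)$ be the expected loss of the maximum likelihood estimator in model $\alpha$. We need four of the seven assumptions (A1$'$)--(A7$'$) of FHS.
\begin{itemize}
\item[(A3$'$)] $\sum_{\alpha\in\mathcal A_n}\{nR_{KL}(\hat\beta_\alpha)\}^{-q}\to0$ for a positive integer $q$.
\item[(A5$'$)] $\sqrt n\,\lambda_{\max}\le M_1$ for a constant $M_1$.
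\item[(A6$'$)] $|p'_\lambda(\theta)|\le M_2\lambda$ for all $\theta\ge0$ and a constant $M_2$.
\item[(A7$'$)] $nL_{KL}(\beta^*)/d\to\infty$.
\end{itemize}

FHS also assume regularity conditions (R1)--(R6). These are listed for a single model, with no mention of how the bounds depend on $n$. We take the bounds to be uniform in $n$ and in the model. The proof in FHS also treats its constants as uniform, and Remark 2 below shows that some uniformity is necessary. We use only the following consequences, in which $V\ge1$ is a constant.
\begin{itemize}
\item[(Ra)] $R_{KL}(\hat\beta_\alpha)\le V$ for all $\alpha$.
\item[(Rb)] The eigenvalues of $-\nabla^2l(\beta^*)/n$ are at least $1/V$.
\item[(Rc)] $\E\{\partial l_i(\beta^*)/\partial\beta_j\}^2\le V$ for all $i,j$, and the third partial derivatives of each $l_i$ are at most $V$ in absolute value when $\|\beta-\beta^*\|\le1/V$.
\end{itemize}
Here (Ra) comes from the domination of the log-density over the parameter set in (R2), and (Rb) is the definiteness in (R4). Condition (Rc) is the domination in (R5), applied near the interior point $\beta^*$; note that the third derivatives are not random.

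\begin{thm}\label{glm}
Under (A3$'$), (A5$'$)--(A7$'$) and (Ra)--(Rc),
\[
\sup_{\lambda\in[0,\lambda_{\max}]}\left|\frac{L_{KL}(\hat\beta_\lambda)}{L_{KL}(\beta^*)}-1\right|\to_p0 .
\]
Consequently every selector, and in particular the minimizer of $AIC_\lambda=\{-2l(\hat\beta_\lambda)+2d_{\alpha_\lambda}\}/n$, is asymptotically loss efficient for $L_{KL}$.
\end{thm}

Appendix B contains the proof.

\medskip
\textit{Remark 1.} Uniformity can instead be imposed as in the calculations of FHS. Suppose that the variances of the $y_i$ are bounded, that the eigenvalues of $X^TX/n$ are bounded away from $0$ and $\infty$, and that $b''$ is bounded away from $0$ on an interval containing all $x_i^T\beta^*$ and $x_i^T\hat\beta_\lambda$. Then, for a suitable $V$, inequality \eqref{growth} below holds at $h=\hat\beta_\lambda-\beta^*$ with $\rho=\infty$, and \eqref{score} is immediate. The rest of the proof applies unchanged, without (A3$'$) or (Ra)--(Rc).

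\medskip
\textit{Remark 2.} Bounds that hold separately for each $n$ do not suffice. Consider the logistic Lasso with $d=1$, parameter set $[-1,1]$ and $\lambda_{\max}=n^{-1/2}$. Take $x_i=\sqrt{n/2}$ and $\mu_i=1/2$ for $i=1,2$, and $x_i=0$ and $\mu_i=1/2+1/(4\sqrt i)$ for $i>2$. Then $\beta^*=0$, $nL_{KL}(0)\asymp\log n$, and all of (A1$'$)--(A7$'$) hold. On the event $y_1=y_2=1$, the path runs from $\hat\beta_0=1$ to $\hat\beta_{\lambda_{\max}}=0$. Up to a common term, $nAIC_\lambda$ equals $2+o(1)$ at the first end and $4\log2>2$ at the second. So with probability at least $1/4$, for large $n$, $AIC$ selects the estimate $1$, for which $nL_{KL}(1)\asymp\sqrt n$.

\section{Concluding Remarks}

The proof of Theorem \ref{main} makes no use of the particular constant $2$ in the criteria. Moreover, since $S_\lambda\ge\|\mu-Hy\|^2$, Lemma \ref{loss} gives
\[
\|\mu-Hy\|^2/n\le\{1+o_p(1)\}\inf_\lambda L(\hat\beta_\lambda).
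\]
Under these assumptions, then, least squares on the full model is asymptotically as good as the best penalized fit. Theorem \ref{glm} similarly makes no distinction between selectors. The large differences between criteria seen in the simulations of FHS, when $d$ is close to $n$, call for a different asymptotic framework.

Our argument depends on summability over all subsets, which is the hypothesis of FHS. It does not reprove the theorems of Shibata and Li for nested models, where the constant $2$ does matter.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{}

The assumptions of Theorem \ref{main} are in force throughout. By (A3$^*$), $\min_\alpha r_\alpha\to\infty$. Let $k_\alpha=d-d_\alpha$ be the number of predictors omitted by $\alpha$, and let $P_\alpha=H-H_\alpha$, an orthogonal projection of rank $k_\alpha$.

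\begin{lemma}\label{count}
$\max_\alpha k_\alpha/r_\alpha\to0$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1$. Adding $j$ predictors to $\alpha$ increases $r_\alpha$ by at most $\sigma^2j$. Keeping only the supersets of $\alpha$ in (A3$^*$), we obtain, for large $n$ and all $\alpha$,
\[
1\ge\sum_{j=0}^{k_\alpha}\binom{k_\alpha}{j}\gamma^{r_\alpha+\sigma^2j}
=\gamma^{r_\alpha}(1+\gamma^{\sigma^2})^{k_\alpha}.
\]
Thus $k_\alpha/r_\alpha\le\log(1/\gamma)/\log(1+\gamma^{\sigma^2})$, and this bound tends to $0$ as $\gamma\uparrow1$.
\end{proof}

\begin{lemma}\label{noise}
$\max_\alpha\|P_\alpha\varepsilon\|^2/r_\alpha\to_p0$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By truncating and centering, write $\varepsilon=\xi+\zeta$, where each vector has iid mean-zero entries, $|\xi_i|\le M$ for a constant $M$, and $\E\zeta_i^2\le\eta^2\sigma^2$.

By Lemma \ref{count}, $\sigma^2d\le r_\alpha+\sigma^2k_\alpha\le2r_\alpha$ for large $n$ and all $\alpha$. Since $\|P_\alpha\zeta\|\le\|H\zeta\|$ and $\E\|H\zeta\|^2\le\eta^2\sigma^2d$, Markov's inequality gives
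\[
\Pr\big(\max_\alpha\|P_\alpha\zeta\|^2/r_\alpha>\eta\big)\le2\eta .
\]

For the bounded part, Hoeffding's lemma \citep{hoeffding63} states that $\E e^{t\xi_i}\le e^{M^2t^2/2}$ for all real $t$. With $g\sim N(0,I_n)$ independent of $\xi$, it gives
\[
\E\exp\frac{\|P_\alpha\xi\|^2}{4M^2}
=\E\exp\frac{g^TP_\alpha\xi}{\sqrt2M}
\le\E\exp\frac{\|P_\alpha g\|^2}{4}=2^{k_\alpha/2}.
\]
By Markov's inequality, Lemma \ref{count} and (A3$^*$), for large $n$,
\[
\Pr\big(\max_\alpha\|P_\alpha\xi\|^2/r_\alpha>\eta\big)
\le\sum_\alpha2^{k_\alpha/2}e^{-\eta r_\alpha/(4M^2)}
\le\sum_\alpha e^{-\eta r_\alpha/(8M^2)}\to0 .
\]
Hence $\limsup_n\Pr(\max_\alpha\|P_\alpha\varepsilon\|^2/r_\alpha>4\eta)\le2\eta$, and $\eta$ is arbitrary.
\end{proof}

From here on, all $o_p$ and $O_p$ terms are uniform in $\lambda$. For instance, $Z_\lambda=o_p(S_\lambda)$ means $\sup_\lambda|Z_\lambda|/S_\lambda\to_p0$, with $S_\lambda$ as in \eqref{Sdef}.

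\begin{lemma}\label{loss}
$k_{\alpha_\lambda}=o_p(S_\lambda)$ and $nL(\hat\beta_\lambda)=\{1+o_p(1)\}S_\lambda$.
\end{lemma}

\begin{proof}
The variable $\|\mu-Hy\|^2=\|\mu-H\mu\|^2+\|H\varepsilon\|^2$ has mean $r_{\bar\alpha}\to\infty$ and variance
\[
(\E\varepsilon_1^4-3\sigma^4)\sum_iH_{ii}^2+2\sigma^4d=O(d)=O(r_{\bar\alpha}).
\]
By Chebyshev's inequality its ratio to $r_{\bar\alpha}$ tends to $1$ in probability, so $r_{\bar\alpha}=O_p(S_\lambda)$. Write $\alpha=\alpha_\lambda$. As $\hat\mu_\lambda$ lies in the range of $H_\alpha$,
\[
r_\alpha\le\|\mu-\hat\mu_\lambda\|^2+\sigma^2d\le2S_\lambda+r_{\bar\alpha}=O_p(S_\lambda).
\]
The two preceding lemmas and (A4) now show that $k_\alpha$, $\|P_\alpha\varepsilon\|^2$ and $n\|\mathbf b_\lambda\|^2$ are all $o_p(S_\lambda)$.

Differentiating \eqref{pls} in the nonzero coordinates gives $X_\alpha^Tu_\lambda=X_\alpha^T(y-\hat\mu_\lambda)=n\mathbf b_\lambda/2$. By (A1), the principal submatrix $X_\alpha^TX_\alpha/n$ has eigenvalues at least $1/C$, so
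\[
\|H_\alpha u_\lambda\|^2=\frac n4\,\mathbf b_\lambda^T(X_\alpha^TX_\alpha/n)^{-1}\mathbf b_\lambda
\le\frac{Cn}4\|\mathbf b_\lambda\|^2=o_p(S_\lambda).
\]
(If $\alpha$ is empty, the left side is zero.) Finally, $u_\lambda=P_\alpha u_\lambda+H_\alpha u_\lambda$, and both $\|u_\lambda\|^2$ and $\|H\varepsilon\|^2$ are at most $S_\lambda$. Therefore
\[
|\varepsilon^Tu_\lambda|\le\|P_\alpha\varepsilon\|\,\|u_\lambda\|+\|H\varepsilon\|\,\|H_\alpha u_\lambda\|=o_p(S_\lambda),
\]
and the second identity in \eqref{ident} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Set $\delta_\lambda=0$ for the four named criteria. Put $k=k_{\alpha_\hl}$, so that $d_{\alpha_\lambda}-d_{\alpha_\hl}\le k$ for every $\lambda$. We claim that, with probability tending to one,
\begin{equation}\label{near}
\hat\sigma^2_\hl-\hat\sigma^2_\lambda\le t_\lambda\hat\sigma^2_\lambda
\quad\text{for all }\lambda,\qquad\text{where }
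t_\lambda=\frac{6k}n+2|\delta_\lambda|+2|\delta_\hl| .
\end{equation}
For $C_p$, the left side is at most $2k\tilde\sigma^2/n\le2k\hat\sigma^2_\lambda/(n-d-1)$, which suffices. Each of the other criteria amounts to minimizing $\hat\sigma^2_\lambda\{w(d_{\alpha_\lambda})+\delta_\lambda\}$, where $w(x)$ is one of
\[
e^{2x/n},\qquad e^{2(x+1)/(n-x-2)},\qquad(1-x/n)^{-2},\qquad1+2x/n .
\]
Since $d/n\to0$, in each case $w\ge1$ and $0\le w'\le3/n$ on $[0,d]$ for large $n$. The minimality of $\hl$ then gives
\[
(\hat\sigma^2_\hl-\hat\sigma^2_\lambda)\{w(d_{\alpha_\hl})+\delta_\hl\}
\le\hat\sigma^2_\lambda\big(3k/n+|\delta_\lambda|+|\delta_\hl|\big).
\]
By \eqref{C}, the factor in braces is at least $1/2$ with probability tending to one. This proves \eqref{near}.

By $k\le d$, \eqref{C} and Lemma \ref{loss}, we have $t_\lambda=o_p(1)$ and $nt_\lambda=o_p(S_\lambda+S_\hl)$. Also $n\hat\sigma^2_\lambda\le2\|\varepsilon\|^2+4S_\lambda$ and $\|\varepsilon\|^2/n=O_p(1)$. The first identity in \eqref{ident} and \eqref{near} thus give, with probability tending to one,
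\[
S_\hl-S_\lambda=n(\hat\sigma^2_\hl-\hat\sigma^2_\lambda)
\le2\frac{\|\varepsilon\|^2}n\,nt_\lambda+4t_\lambda S_\lambda=o_p(S_\lambda+S_\hl).
\]
Since this is uniform in $\lambda$, we get $S_\hl\le\{1+o_p(1)\}\inf_\lambda S_\lambda$. Lemma \ref{loss} allows us to replace $S_\lambda$ by $nL(\hat\beta_\lambda)$ on both sides.
\end{proof}

\section{}

\begin{proof}[Proof of Theorem \ref{glm}]
By (A3$'$) and (Ra), $2^d(nV)^{-q}\to0$, so $d=O(\log n)$. Let
\[
D(h)=L_{KL}(\beta^*+h)-L_{KL}(\beta^*),\qquad\rho=V^{-2}d^{-3/2}.
\]
The function $D$ is convex and attains its minimum value $0$ at $h=0$. Its derivatives of orders two and three are those of $-2l(\beta^*+h)/n$. For $\|h\|\le\rho$, Taylor's theorem with (Rb), (Rc) and $\|h\|_1\le\sqrt d\,\|h\|$ gives
\[
D(h)\ge\frac{\|h\|^2}V-\frac V3d^{3/2}\|h\|^3\ge\frac{\|h\|^2}{2V}.
\]
By convexity along rays, for every $h$,
\begin{equation}\label{growth}
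D(h)\ge\frac{\|h\|\min(\|h\|,\rho)}{2V}.
\end{equation}

Let $z=X^T(y-\mu)/n$. Then $\{l(\beta^*+h)-l(\beta^*)\}/n=z^Th-D(h)/2$. As $z$ is the centered version of $\nabla l(\beta^*)/n$, independence and (Rc) give
\begin{equation}\label{score}
\E\|z\|^2\le Vd/n .
\end{equation}
Take $h=\hat\beta_\lambda-\beta^*$. The objective \eqref{penLik} is at least as large at $\hat\beta_\lambda$ as at $\beta^*$, so (A5$'$) and (A6$'$) imply
\[
D(h)\le2z^Th+2M_2\lambda\|h\|_1\le a\|h\|,
\qquad a=2\|z\|+2M_1M_2\sqrt{d/n}.
\]
The variable $a$ is free of $\lambda$, and $a=O_p(\sqrt{d/n})$ by \eqref{score}. Since $d=O(\log n)$, the event $2Va<\rho$ has probability tending to one. On this event \eqref{growth} forces $\|h\|\le2Va$, and hence
\[
0\le L_{KL}(\hat\beta_\lambda)-L_{KL}(\beta^*)\le2Va^2
\qquad\text{for all }\lambda .
\]
The right side is $O_p(d/n)$, which is $o_p(L_{KL}(\beta^*))$ by (A7$'$).
\end{proof}

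\end{document}
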